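# Probabilistic Hyperproperties with Observing Schedulers: One Inequality Is Decidable under Arbitrary Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study HyperPCTL on finite Markov decision processes under a semantics in which every scheduler observes all concurrently running executions but randomizes independently. We prove that model checking is decidable for formulas with an arbitrary alternating prefix of scheduler quantifiers and one linear inequality between non-nested probabilities of ω-regular relations among the executions. Schedulers may use unbounded memory and randomization, and the inequality, strict or not, is decided exactly. The same algorithm decides the corresponding one-goal fragment of Probabilistic Strategy Logic with perfect recall. The restriction to one inequality cannot be dropped: with one equality, model checking is undecidable for the scheduler prefix ∃∃∀, even on a fixed model.

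## 1 Introduction

*Hyperproperties* [8] constrain several executions of a system at once. For Markov chains, they can be written in the logic HyperPCTL [2]. Ábrahám, Bartocci, Bonakdarpour and Dobe [1] lifted this logic to Markov decision processes (MDPs) by adding quantifiers over schedulers. They showed that model checking becomes undecidable, and recovered decidability by admitting only memoryless non-probabilistic schedulers. The related logic PHL is undecidable too [11].

The authors of [1] ask where the undecidability comes from. They note that one universal scheduler quantifier with one probability bound remains decidable. They also suggest, without developing it, a reading in which each scheduler adapts to what it observes in the other running executions [1, Sect. 3.3]. We call such schedulers *observing*. The distinction matters. When each scheduler sees only its own execution, two existential quantifiers and one bound on the probability of an LTL formula already give undecidability [22].

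With observing schedulers, the remaining obstacle is alternation. Consider the game *hide-or-run* [17]. In each step a runner hides or runs, while a thrower waits or throws his only snowball. The runner loses if she runs when he throws, or if neither ever acts. Otherwise she wins. She can guarantee any winning probability below 1, but not 1.

Now let a fair coin select one of two such games. In the left game $\sigma_1$ is the runner and $\sigma_2$ the thrower, and in the right game the roles are exchanged. Let $\theta$ say that $\sigma_1$ wins. Then

$$\exists\sigma_1\forall\sigma_2.\ \mathbb P(\theta)\ge \tfrac12 \ \text{ is false,}\qquad \forall\sigma_2\exists\sigma_1.\ \mathbb P(\theta)>\tfrac12\ \text{ is true.}$$

Both formulas have optimal value $1/2$. The scheduler chosen first must accept some error, and the other answers with a smaller one. In the second formula, the precision that $\sigma_1$ needs on the left depends on what $\sigma_2$ would have done on the right. So computing values does not decide these formulas, and the quantifiers cannot be resolved one step at a time. A similar effect is known for countable stochastic games [16].

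Three or more quantifier blocks add a further difficulty. In $\exists\sigma_1\forall\sigma_2\exists\sigma_3$, the third scheduler may spend the slack created by a mistake of the second. The first scheduler must support it without knowing whether a mistake has been made.

Our contributions are as follows.

- With observing schedulers, model checking is decidable for every quantifier prefix followed by one linear inequality between non-nested probabilities of ω-regular path conditions (Theorem 1).
- The same holds for the one-goal fragment of Probabilistic Strategy Logic defined in Section 4 (Corollary 1).
- Replacing the inequality by an equality makes the problem undecidable (Theorem 2).

The main step computes, for each state, the first quantifier whose owner cannot avoid an error. This quantifier decides the formula when the threshold equals the value.

Closest in aim is the work of Gerlach et al. [12] on decidable probabilistic hyperproperties for general schedulers. They treat conjunctions of comparisons, but exclude quantifier alternation, and each of their events concerns one execution. Probabilistic Strategy Logic is undecidable with perfect recall and decidable with memoryless strategies [3]. In non-probabilistic one-goal Strategy Logic, quantifiers can be resolved step by step [21], which fails in the example above.

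Two quantifier blocks correspond to concurrent games. For two players, see [9, 10] for qualitative winning and values, and [4] for subgame optimality. For independently randomizing teams, Brice et al. decide strict thresholds and almost-sure winning for reachability [6], and limit-sure winning for reachability and safety [7]. We know of no earlier decision procedure for arbitrary alternation over such strategies.

We use Martin's auxiliary game [19], the nearest fixed points of Karelovic and Zielonka [15], and the idea of restarting a nearly optimal strategy when its guarantee drops (see [13]). Our results concern the observing semantics. They do not decide formulas under the original semantics of [1].

*Organization.* Section 2 fixes notation. Section 3 defines the logic and states the main results, and Section 4 gives applications. Section 5 presents the algorithm, and Section 6 concludes. The proofs are in the Appendix.

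## 2 Preliminaries

**Definition 1.** An *MDP* is a tuple $\mathcal M=(S,Act,\mathbf P,AP,L)$ with finite sets of states, actions and atomic propositions, and a labeling $L:S\to2^{AP}$. Each state $s$ has a nonempty set $Act(s)$ of enabled actions. For $\alpha\in Act(s)$, $\mathbf P(s,\alpha,\cdot)$ is a rational probability distribution on $S$. ∎

A *path condition* for $n$ executions is an ω-regular language over $(2^{AP})^n$, given by an LTL formula or a finite automaton. This includes the next, until and bounded until formulas of HyperPCTL whose operands contain no probability operator.

We use three standard results.

- The first-order theory of $(\mathbb R,+,\cdot,<)$ has effective quantifier elimination [23]. Its definable sets are called *semialgebraic*.
- A two-player perfect-information game of length ω, with moves from an arbitrary discrete set and a Borel winning condition, is determined [18].
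- A submartingale $(M_d)$ that is bounded above converges almost surely, and $\mathbb E[\lim M_d]\ge \mathbb E[M_0]$.

## 3 HyperPCTL with Observing Schedulers

### 3.1 Syntax

A *one-inequality formula* has the form

$$Q_1\hat\sigma_1\dots Q_k\hat\sigma_k.\ Q'_1\hat s_1(\hat\sigma_{\kappa(1)})\dots Q'_n\hat s_n(\hat\sigma_{\kappa(n)}).\ \chi .$$

Each quantifier is $\exists$ or $\forall$, and $\kappa$ assigns a scheduler variable to each state variable. The matrix $\chi$ is a Boolean combination of indexed propositions $a_{\hat s_l}$ and one comparison

$$\textstyle\sum_i q_i\,\mathbb P(\theta_i)\bowtie q,\qquad {\bowtie}\in\{<,\le,\ge,>\}.\tag{1}$$

Here the $q_i$ and $q$ are rational, and the $\theta_i$ are path conditions. Several state variables may share a scheduler variable.

### 3.2 Semantics

**Definition 2.** An *observing scheduler* for $n$ executions maps each joint history $h\in(S^n)^+$ and each state $s$ to a distribution $\sigma(h,s)$ on $Act(s)$. ∎

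Scheduler quantifiers range over all observing schedulers. State quantifiers select the initial states of $n$ copies of $\mathcal M$, which move synchronously. After a joint history $h$ ending in $(s_1,\dots,s_n)$, copy $l$ draws an action from $\sigma_{\kappa(l)}(h,s_l)$ and then a successor according to $\mathbf P$. Given $h$, the copies draw independently. The operator $\mathbb P$ refers to the resulting measure on joint paths. Propositions outside $\mathbb P$ refer to the initial states.

### 3.3 The Decidability Frontier

**Theorem 1.** *Model checking one-inequality formulas on MDPs is decidable for observing schedulers.*

**Theorem 2.** *If (1) is an equality, with path conditions given by finite automata, then model checking for observing schedulers is undecidable. This holds for the scheduler prefix ∃∃∀ and one fixed MDP.*

Hence a conjunction of two inequalities is undecidable as well. Unrestricted nesting of probability operators is undecidable even for one scheduler and one execution [5].

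## 4 Applications

*Successive commitments.* A designer may fix a component before an attacker chooses a strategy, while a responder is configured after that strategy is known. The formula

$$\exists\hat\sigma_1\forall\hat\sigma_2\exists\hat\sigma_3.\ \forall\hat s_1(\hat\sigma_1)\forall\hat s_2(\hat\sigma_2)\forall\hat s_3(\hat\sigma_3).\ \mathit{Init}\Rightarrow \mathbb P(\neg \mathit{leak}_{\hat s_2}\,\mathcal U\,\mathit{done}_{\hat s_1})\ge \mathbb P(\Diamond \mathit{abort}_{\hat s_3})$$

asks that finishing before a leak be at least as likely as aborting. Here *Init* is a propositional condition on the initial states. Theorem 1 decides such formulas.

*Universal equalities.* If all scheduler and state quantifiers are universal, a guarded conjunction of equalities splits into one-inequality formulas. The timing-leak specification of [1] has this shape, so it is decidable against observing schedulers.

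*Probabilistic Strategy Logic.* Consider a finite concurrent stochastic game with rational probabilities and any number of agents. A strategy maps state histories to distributions on actions. A binding $\beta$ assigns a strategy variable to every agent, and agents draw their actions independently [3]. A *one-goal sentence* has the form

$$\textstyle Q_1x_1\dots Q_kx_k.\ \sum_i q_i\,\mathbb P_\beta(\theta_i)\bowtie q,$$

with one binding $\beta$ and ${\bowtie}\in\{<,\le,\ge,>\}$. Each $\theta_i$ is an LTL formula whose atoms are propositions or, recursively, one-goal sentences evaluated at the current state.

**Corollary 1.** *Model checking one-goal sentences is decidable for randomized strategies with perfect recall.*

## 5 Model Checking under Arbitrary Alternation

### 5.1 Commitment Games

Fix $V=\{1,\dots,N\}$ and $\rho:V\to[0,1]$. An infinite path $\pi\in V^\omega$ has payoff $f(\pi)=\rho(v)$, where $v$ is the largest state that occurs infinitely often in $\pi$. A *history* is an element of $V^+$. For $c\in\mathbb R^V$, we write $c(h)$ for the entry of $c$ at the last state of $h$.

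An *outcome* is a pair $(p,r)$ with $p\in\mathbb R_{\ge0}^V$ and $0\le r\le1-\sum_up(u)$. The play moves to $u$ with probability $p(u)$. With the remaining probability it stops and pays $r/(1-\sum_u p(u))$.

**Definition 3.** A *prefix* assigns each of the *levels* $1,\dots,k$ to one of two players, Max and Min. A *round* with no levels is an outcome. A round $A$ with $k>0$ levels has a nonempty set of first moves, and for each first move $x$ a round $A/x$ with the remaining $k-1$ levels.

The *operator* $L_A:\mathbb R^V\to\mathbb R$ of an outcome is $g\mapsto r+\sum_up(u)g(u)$. Otherwise $L_A=\sup_xL_{A/x}$ if Max owns the first level, and $L_A=\inf_xL_{A/x}$ if Min does. ∎

Operators are monotone, map $[0,1]^V$ into $[0,1]$, and satisfy

$$L_A(g+\eta)\le L_A(g)+\eta\quad\text{for all scalars }\eta\ge0.\tag{2}$$

**Definition 4.** A *tree* $\mathcal G=(A_h)_{h\in V^+}$ is a family of rounds with a common prefix. A *plan* $\sigma$ selects a first move at every history, leaving the tree $\mathcal G/\sigma=(A_h/\sigma(h))_h$. In the *commitment game*, the owners of levels $1,\dots,k$ choose plans in this order.

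A tree without levels is a Markov chain, and $\mathrm{val}_{\mathcal G}(h)$ is its expected payoff from $h$. Otherwise $\mathrm{val}_{\mathcal G}(h)$ is the supremum or infimum of $\mathrm{val}_{\mathcal G/\sigma}(h)$ over $\sigma$, according to the owner of the first level. ∎

We write $\mathrm{val}_j(h)$ for the value that remains after $j$ plans have been chosen. A player *enforces* a statement about $\mathrm{val}_j$ if he can guarantee it in the commitment game. This game has finitely many moves, so one player enforces the statement or the other enforces its negation.

Strict bounds persist. Once $\mathrm{val}_j(h)>t$, Max can keep this true through all later levels, and likewise Min for $<$. Exchanging the players and replacing each payoff $y$ by $1-y$ gives the *dual* tree.

An *arena* $G=(A_v)_{v\in V}$ is a tree whose round depends only on the last state. It is *semialgebraic* if moves are real vectors and each $A_v$ is given by a semialgebraic set of tuples $(x_1,\dots,x_k,p,r)$, listing the legal move sequences and their outcomes.

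**Theorem 3.** *The values of a semialgebraic arena are algebraic numbers and can be computed.*

### 5.2 Ranks

Let $G$ be an arena with value vector $c\in(0,1)^V$.

**Definition 5.** A state $v$ is *$j$-balanced* if Max enforces $\mathrm{val}_j(v)\ge c(v)$ and Min enforces $\mathrm{val}_j(v)\le c(v)$. The *rank* of $v$ is the least $j\le k$ for which $v$ is not $j$-balanced, or $\infty$ if there is none. ∎

Every state is 0-balanced. Suppose that $v$ has rank $j$ and Max owns level $j$. Since $\mathrm{val}_j\le\mathrm{val}_{j-1}$, Min still enforces his bound. So it is Max's bound that fails, and Min enforces $\mathrm{val}_j(v)<c(v)$. The case of a level owned by Min is dual. Since strict bounds persist, values and ranks answer all threshold questions.

**Table 1.** What Max enforces at a state $v$.

| Case | $\mathrm{val}_k(v)\ge t$ | $\mathrm{val}_k(v)>t$ |
|---|---|---|
| $t<c(v)$ | yes | yes |
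| $t=c(v)$, rank owned by Min | yes | yes |
| $t=c(v)$, rank $\infty$ | yes | no |
| $t=c(v)$, rank owned by Max | no | no |
| $t>c(v)$ | no | no |

### 5.3 Reducing Exact Bounds to Values

Fix any $c\in(0,1)^V$. We say that a tree satisfies $P_j$ if, for every history $h$, Max enforces $\mathrm{val}_j(h)\ge c(h)$. His strategy may depend on $h$.

We need three kinds of rounds. Levels that are not mentioned have a single dummy move.

- The *constant* $[t]$ stops and pays $t$.
- In the *bid* $\Gamma_i(t)$, the owner of level $i$ picks a number $y$, and the play stops and pays $y$. Max must pick $y\in[0,t)$, and Min must pick $y\in(t,1]$. A bid models an error that is unavoidable but can be arbitrarily small.
- For a round $A$ at state $v$, the round $A^{\mathrm{cap}}$ has one more level at the end. There Min may replace the outcome by $[c(v)]$. After any $j\le k$ moves, this turns the remaining operator $L$ into $\min(c(v),L)$.

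A round at $v$ is *$j$-capped* if every operator that can remain after $j$ moves is bounded by $c(v)$. Constructions on rounds are applied to trees history by history.

To *replace the successor $u$ by a bid at level $i$* in a round, we extend the move at level $i$ by a bid $y_u$ as in $\Gamma_i(c(u))$. In the outcome, we add $p(u)y_u$ to $r$ and set $p(u)$ to 0. Plans fix their moves at all histories at once. Hence, seen from $h$ and its prefixes, doing this at $h$ is the same as placing $\Gamma_i(c(u))$ at $hu$.

For a round $A$ at state $v$, we define a finite list $\mathcal D_j(A)$ of *derived rounds*, each with the same prefix as $A$.

1. $\mathcal D_0(A)$ consists of $A$ alone.
2. If Min owns level $j$, then $\mathcal D_j(A)=\mathcal D_{j-1}(A)$.
3. Suppose Max owns level $j$ and Min owns level 1. In the $m$-th derived round, Min picks a first move $x$ of $A$, and then the $m$-th entry of $\mathcal D_{j-1}(A/x)$ is played.
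4. Suppose Max owns levels $j$ and 1, possibly with $j=1$. Let $A'$ be the round in which the first move also selects a set $Z\subseteq V$, and the successors in $Z$ are replaced by bids at level $j$. Call a first move $x$ of $A'$ *safe* if
$$L_D(c)\ge c(v)\quad\text{for every }D\text{ in }\mathcal D_{j-1}(A'/x).$$
Then $\mathcal D_j(A)$ consists of $\mathcal D_{j-1}(A)$ and, for each $m$, the following round. Max picks a safe $x$, and the $m$-th entry of $\mathcal D_{j-1}(A'/x)$ is played. If no move is safe, this round is $[0]$.

The length of the list depends only on $j$ and the prefix. Taking the $m$-th entry at every history gives the $m$-th *derived tree* in $\mathcal D_j(\mathcal G)$.

**Theorem 4.** *A $j$-capped tree $\mathcal G$ satisfies $P_j$ if and only if every tree in $\mathcal D_j(\mathcal G)$ has value at least $c(h)$ at every history $h$.*

### 5.4 The Algorithm

**Algorithm 1.** The input is a semialgebraic arena $G$ with $k$ levels and all values in $(0,1)$.

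1. Compute the value vector $c$, and set $B:=V$.
2. For $j=1,\dots,k$, do the following. If Min owns level $j$, work in the dual arena.
   - For each $Y\subseteq B$, build an arena $G_Y$. At $v\notin Y$ its round is $[c(v)]$. At $v\in Y$ its round is $A_v$ with every successor $u\notin Y$ replaced by a bid. The bid is at level $j$ if $u\in B$, and at level $\mathrm{rank}(u)$ otherwise.
   - Accept $Y$ if every arena in $\mathcal D_j(G_Y^{\mathrm{cap}})$ has value vector at least $c$.
   - Let $B'$ be the union of the accepted sets. Give rank $j$ to the states of $B\setminus B'$, and set $B:=B'$.
3. Give rank $\infty$ to the states left in $B$.

**Theorem 5.** *Algorithm 1 is effective and computes the rank of every state.*

## 6 Conclusion and Future Work

For observing schedulers and one linear inequality, unbounded memory, randomization and arbitrary alternation are together compatible with decidability. One equality is enough to lose it. We have not determined the complexity of the decidable problem. It would also be useful to know which nonlinear inequalities remain decidable.

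## References

1. E. Ábrahám, E. Bartocci, B. Bonakdarpour, O. Dobe. Probabilistic hyperproperties with nondeterminism. ATVA 2020. Extended version arXiv:2005.06115.
2. E. Ábrahám, B. Bonakdarpour. HyperPCTL: A temporal logic for probabilistic hyperproperties. QEST 2018.
3. B. Aminof, M. Kwiatkowska, B. Maubert, A. Murano, S. Rubin. Probabilistic Strategy Logic. IJCAI 2019.
4. B. Bordais, P. Bouyer, S. Le Roux. Sub-game optimal strategies in concurrent games with prefix-independent objectives. arXiv:2301.10697.
5. T. Brázdil, V. Brožek, V. Forejt, A. Kučera. Stochastic games with branching-time winning objectives. LICS 2006.
6. L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094.
7. L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini. Limit-sure winning in team games without shared randomness. arXiv:2610.13569.
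8. M. R. Clarkson, F. B. Schneider. Hyperproperties. J. Comput. Secur., 2010.
9. L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. LICS 2000.
10. L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. J. Comput. Syst. Sci., 2004.
11. R. Dimitrova, B. Finkbeiner, H. Torfah. Probabilistic hyperproperties of Markov decision processes. ATVA 2020.
12. L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour, S. Junges. Tractable hyperproperties for MDPs. arXiv:2604.06859. Extends arXiv:2505.16357.
13. H. Gimbert, E. Kelmendi. Submixing and shift-invariant stochastic games. Int. J. Game Theory, 2023.
14. Y. Gurevich, L. Harrington. Trees, automata, and games. STOC 1982.
15. B. Karelovic, W. Zielonka. Nearest fixed points and concurrent priority games. FCT 2015.
16. S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. On strong determinacy of countable stochastic games. LICS 2017.
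17. P. R. Kumar, T. H. Shiau. Existence of value and randomized strategies in zero-sum discrete-time stochastic dynamic games. SIAM J. Control Optim., 1981.
18. D. A. Martin. A purely inductive proof of Borel determinacy. Proc. Sympos. Pure Math. 42, 1985.
19. D. A. Martin. The determinacy of Blackwell games. J. Symb. Logic, 1998.
20. M. Minsky. Computation: Finite and Infinite Machines. Prentice-Hall, 1967.
21. F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: On the model-checking problem. ACM Trans. Comput. Log., 2014.
22. F. Pontiggia, F. Macák, R. Andriushchenko, M. Chiari, M. Češka. Decentralized planning using probabilistic hyperproperties. arXiv:2502.13621.
23. A. Tarski. A Decision Method for Elementary Algebra and Geometry. University of California Press, 1951.

## Appendix A. Proof of Theorem 1 and Corollary 1

We use Theorems 3 and 5, which are proved in Appendices C–E.

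### A.1 Mapping

Fix an initial tuple in $S^n$. The matrix $\chi$ then reduces to a truth value or to one inequality. After multiplying by $-1$ if necessary, the inequality reads $\mathbb E[F]\ge t$ or $\mathbb E[F]>t$, where $F$ is a rational combination of indicators of path conditions. An increasing affine change of $F$ and $t$ puts all values of $F$ in $[1/3,2/3]$.

Take the product of deterministic Muller automata for the path conditions. Then $F$ depends only on the set of product states visited infinitely often. Add a latest appearance record [14]: keep the product states in a list, move each visited state to the front, and remember the position it came from. Among the records that occur infinitely often, take one with the largest such position. Its entries up to that position are exactly the states visited infinitely often.

Let $V$ consist of the pairs of a tuple in $S^n$ and a record, ordered by the remembered position with ties broken arbitrarily. Then $F$ is the payoff $f$ for a suitable $\rho:V\to[1/3,2/3]$.

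Level $i$ belongs to Max if $Q_i=\exists$ and to Min otherwise. A move $x_i$ gives a distribution $x_i(s)$ on $Act(s)$ for each $s\in S$. The outcome has $r=0$. It leads from $(s_1,\dots,s_n)$ to $(s'_1,\dots,s'_n)$, with the updated record, with probability

$$\prod_{l=1}^n\ \sum_{\alpha\in Act(s_l)}x_{\kappa(l)}(s_l)(\alpha)\,\mathbf P(s_l,\alpha,s'_l).$$

This is a semialgebraic arena with values in $[1/3,2/3]$.

### A.2 Reduction

A joint history determines its sequence of records. So plans are observing schedulers, up to their moves at histories that cannot occur. Theorems 3 and 5 and Table 1 therefore compute the set $T$ of initial tuples at which Max enforces $\chi$.

Different initial tuples have disjoint sets of joint histories, so each player can use all his winning strategies simultaneously. Thus Max can make the set of tuples satisfying $\chi$ contain $T$, and Min can make it a subset of $T$. The block of state quantifiers is monotone in this set. Hence the formula holds if and only if $Q'_1s_1\dots Q'_ns_n.\ (s_1,\dots,s_n)\in T$. This proves Theorem 1.

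For Corollary 1, evaluate sentences from the inside out, replacing each by a fresh proposition. Use the same mapping with the states of the concurrent game in place of $S^n$. A move at level $i$ is the distribution chosen by the strategy variable $x_i$, and the transition probabilities are again polynomials in the moves. ∎

## Appendix B. Proof of Theorem 2

We reduce from non-halting of two-counter machines started with empty counters [20].

### B.1 Obligation Systems

An *obligation system* has finitely many nodes. Each node has three *alternatives*, and each alternative has two *obligations*. Shorter lists are padded by repetition. An obligation is either "$=t$" with $t$ rational, or a pair $(u,\lambda)$ of a node and a positive rational.

The *valid claims* form the largest set of pairs $(v,y)$, with $y\in[0,1]$, such that some alternative of $v$ has all its obligations met. The obligation "$=t$" is met if $y=t$. The obligation $(u,\lambda)$ is met if $(u,\lambda y)$ belongs to the set.

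For nonempty $D\subseteq\{2,3\}$, let the node $N_D$ have the alternatives $\{=1\}$ and $\{(N_D,p)\}$ for $p\in D$. A positive number cannot be multiplied by 2 or 3 forever within $[0,1]$. So for $y>0$, the claim $(N_D,y)$ is valid exactly when $1/y$ is a possibly empty product of elements of $D$.

Represent the counter values $(a_1,a_2)$ by $y=2^{-a_1}3^{-a_2}$, and make each instruction a node. Let $p$ be the prime of the counter it uses, and $p'$ the other prime.

- An increment with successor $v'$ has the alternative $\{(v',1/p)\}$.
- A zero test with decrement has the alternatives $\{(v_{\rm zero},1),(N_{\{p'\}},1)\}$ and $\{(v_{\rm pos},p),(N_{\{2,3\}},p)\}$.
- The halting instruction has the alternative $\{=2\}$.

The auxiliary obligations allow exactly the correct branch of each test. So $(v_0,1)$, for the initial instruction $v_0$, is valid if and only if the machine does not halt.

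### B.2 Mapping

The MDP is the disjoint union of three complete graphs with loops. An action chooses the next state, and all states have different labels. One execution runs in each graph. In every step:

- the first picks $(d,b)\in\{1,2,3\}\times\{0,1,\mathit{go}\}$;
- the second picks $d'\in\{1,2,3\}$;
- the third picks one of five tests.

A deterministic automaton reads these choices and stores a node $v$, initially $v_0$. Put $X=2$ if $b=1$, and $X=0$ otherwise. The automaton acts as follows.

| Test | Effect |
|---|---|
| read | Stop and pay $X$. |
| agree | Stop and pay $X+\mathbf 1_{d\ne d'}$. |
| half | Stop and pay $X+\mathbf 1_{b=\mathit{go}}-1/2$. |
| $i\in\{1,2\}$ | Take obligation $i$ of alternative $d$ of $v$. If it is "$=t$", stop and pay $t$. If it is $(u,\lambda)$, move to $u$ when $b=\mathit{go}$, and otherwise stop and pay $(1-\lambda/2)X$. |

Let $q_1,q_2,\dots$ be the finitely many possible payments, and let $\theta_i$ say that the automaton stops and pays $q_i$. The formula is

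$$\textstyle\exists\hat\sigma_1\exists\hat\sigma_2\forall\hat\sigma_3.\ \forall\hat s_1(\hat\sigma_1)\forall\hat s_2(\hat\sigma_2)\forall\hat s_3(\hat\sigma_3).\ \mathit{Init}\Rightarrow\sum_iq_i\,\mathbb P(\theta_i)=1 .$$

Here *Init* fixes one state in each graph. The automaton ignores this initial tuple.

### B.3 Reduction

Call $(v,y)$ *achievable* if the first two schedulers can make the expected payment from $v$ equal to $y$ against every third scheduler. It suffices to show that the achievable claims are the valid ones.

Let $(v,y)$ be achievable, and consider the first step. The test *read* gives $\mathbb E[X]=y$. The test *agree* then gives $d=d'$ almost surely. Since $d$ and $d'$ are independent, both are constant. The test *half* gives $\Pr(b=\mathit{go})=1/2$, so $y\in[0,1]$.

Now test an obligation of alternative $d$. If it is "$=t$", then $y=t$. If it is $(u,\lambda)$, exactly one continuing history has positive probability, namely $1/2$. The expected payment $y'$ after this history satisfies $y=(1-\lambda/2)y+y'/2$, however the third scheduler continues. So $(u,\lambda y)$ is achievable. The achievable claims thus have the defining closure property, and are valid.

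Conversely, the first two schedulers can maintain a valid claim $(v,y)$. Both pick the same witnessing alternative, and the first picks $b=\mathit{go},1,0$ with probabilities $1/2,\ y/2,\ (1-y)/2$. Consider the process that equals the claimed number while the play runs, and the payment once it has stopped. Under every test its next value has expectation $y$, so it is a bounded martingale. The play stops with probability at least $1/2$ in each step. Hence the expected payment is the initial claim. ∎

## Appendix C. Proof of Theorem 3

### C.1 Certificates

Write $L_h$ for the operator of a tree at $h$, and $\varphi(h\cdot)$ for the vector $(\varphi(hu))_{u\in V}$. Every history counts as an extension of itself.

A *lower certificate* at $h_0$ is a real function $\varphi$ on the extensions of $h_0$ that is bounded above and satisfies:

- **(C1)** $\varphi(h)\le L_h(\varphi(h\cdot))$ for every extension $h$ of $h_0$;
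- **(C2)** $\liminf\varphi\le f(\pi)$ along every infinite path $\pi$ extending $h_0$.

It is *strong* if even $\limsup\varphi\le f(\pi)$. Dually, an *upper certificate* $\psi$ is bounded below and satisfies $\psi(h)\ge L_h(\psi(h\cdot))$ and $\limsup\psi\ge f(\pi)$. It is strong if $\liminf\psi\ge f(\pi)$.

A lower certificate remains one if we restrict it to a subtree or decrease its root value. By (2), we may also subtract a nonnegative constant from it. The next lemma adapts Martin's argument [19].

**Lemma 1.**

(a) Lower and upper certificates at $h_0$ satisfy $\varphi(h_0)\le\mathrm{val}(h_0)\le\psi(h_0)$.

(b) There are strong certificates of both kinds whose values at $h_0$ are arbitrarily close to $\mathrm{val}(h_0)$.

*Proof.* By duality, one kind suffices in each part. Let $d$ denote the depth of a history below $h_0$, and fix $\eta>0$.

(a) At each history $h$, Max answers the earlier moves of that round nearly optimally for the payoff vector $\varphi(h\cdot)$. By (C1), he can ensure that the final outcome at $h$ satisfies

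$$r+\sum_up(u)\varphi(hu)\ge\varphi(h)-\eta2^{-d-1}.$$

In the resulting chain, let $M_d=\varphi(h)-\eta2^{-d}$ if the play is at $h$ after $d$ steps. Once the play has stopped, let $M_d$ be the payoff. This is a submartingale bounded above. By (C2), its limit is at most the payoff. Hence $\mathrm{val}(h_0)\ge\varphi(h_0)-\eta$.

(b) We build a strong upper certificate. If $\mathrm{val}(h_0)=1$, take $\psi=1$. Otherwise fix $y_0\in(\mathrm{val}(h_0),1]$, and consider the following game from $(h_0,y_0)$.

At $(h,y)$, player I picks $g\in[0,1]^V$ with $L_h(g)\ge y$, and loses if he cannot. Player II picks $u\in V$, and the game continues at $(hu,g(u))$. Player I wins an infinite play with path $\pi$ if $\liminf y\le f(\pi)$.

A winning strategy for I would give a lower certificate with root value $y_0$, contradicting (a). By Borel determinacy, II has a winning strategy. It never picks $u$ with $g(u)=0$, since I could then win by playing zero vectors.

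Suppose that we have assigned to $h$ a finite play that follows this strategy and ends in $(h,y_h)$. Put

$$a(u)=\inf\{g(u): g\text{ is a legal next move and II answers }u\},\qquad\inf\emptyset=1 .$$

We claim that $L_h(a)\le y_h$. Otherwise $g=\max(a-\gamma,0)$ is legal for some $\gamma>0$. If II answers $u$, then $a(u)\le g(u)$. This forces $g(u)=0$, which we have excluded.

If $u$ is a possible answer, extend the play by a move $g$ that II answers with $u$ and that has $g(u)\le a(u)+\eta2^{-d-1}$. Put $y_{hu}=g(u)$. If $u$ is not a possible answer, put $y=1$ on all extensions of $hu$.

By (2), the function $\psi(h)=y_h+\eta2^{-d}$ satisfies $\psi(h)\ge L_h(\psi(h\cdot))$. Along each path, either $y$ is eventually 1, or the path comes from a play won by II. In both cases $\liminf\psi\ge f(\pi)$. Finally, $\psi(h_0)=y_0+\eta$. ∎

A *frontier* below $h$ is a set $F$ of extensions of $h$, none of which is a proper prefix of another. An extension of $h$ is *above $F$* if it has no prefix in $F$.

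**Lemma 2.**

(a) The values of a tree depend only on its operators, and are monotone in them.

(b) $\mathrm{val}(h)=L_h(\mathrm{val}(h\cdot))$.

(c) Suppose $\mathcal G$ and $\mathcal H$ have the same operators above a frontier $F$ below $h$, and $\mathrm{val}_{\mathcal G}\le\mathrm{val}_{\mathcal H}$ on $F$. Then $\mathrm{val}_{\mathcal G}(h)\le\mathrm{val}_{\mathcal H}(h)$.

*Proof.* By Lemma 1, the value is the supremum of the root values of lower certificates. This gives (a).

For (b), every lower certificate has $\varphi(h)\le L_h(\varphi(h\cdot))\le L_h(\mathrm{val}(h\cdot))$. Conversely, join nearly optimal certificates at the successors of $h$ under the root value $L_h(\varphi(h\cdot))$.

For (c), let $\varphi$ be a lower certificate for $\mathcal G$ at $h$, and let $\eta>0$. At each $a\in F$, the tree $\mathcal H$ has a lower certificate with root value at least $\varphi(a)-\eta$. Together with $\varphi-\eta$ above $F$, these form a lower certificate for $\mathcal H$. ∎

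### C.2 Computing Values

We adapt the nearest fixed points of [15]. For $0\le s\le N$ and $z\in[0,1]^V$, replace the round of every state $u>s$ by $[z(u)]$. Let $W_s(z)$ be the value vector of the resulting arena. Then $W_0(z)=z$, and $W_N(z)$ is the vector we want.

For $s\ge1$, put

$$H(y)=L_{A_s}\big(W_{s-1}(z[s:=y])\big).$$

By Lemma 2(b), this is the value of the tree that starts at $s$ and stops with payoff $y$ on the first return to $s$. Changing this payoff by $\eta$ changes every expected payoff by at most $\eta$. So $H:[0,1]\to[0,1]$ is monotone and 1-Lipschitz. Therefore $H(y)-y$ is nonincreasing, and the fixed points of $H$ form a nonempty closed interval. Let $y^*$ be the fixed point nearest to $\rho(s)$.

We show that $W_s(z)(s)\ge y^*$. The opposite inequality is dual. Given $0\le y_0<y^*$, we first find a sequence in $[0,1]$ with

$$y_i<H(y_{i+1})\quad\text{for all }i,\qquad \lim y_i\le\rho(s).$$

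- If $y^*\le\rho(s)$, let $y_i$ increase strictly to $y^*$. Then $H(y_{i+1})\ge y_{i+1}>y_i$.
- Otherwise $y^*$ is the least fixed point, so $2\gamma:=H(y_0)-y_0>0$. Put $y_{i+1}=\max(0,y_i-\gamma)$. Then $H(y_{i+1})\ge y_{i+1}+2\gamma>y_i$, and the limit is 0.

Number the visits to $s$ from 0. From visit $i$ on, use a lower certificate with root value $y_i$ for the tree that stops with $y_{i+1}$ at the next visit. At that visit the certificate is at most $y_{i+1}$, so starting the next one preserves (C1). Strictly below a state larger than $s$, use the value 0.

Condition (C2) is immediate on paths that meet a larger state or visit $s$ finitely often. On all other paths, the lower limit is at most $\lim y_i\le\rho(s)=f(\pi)$. So we have a lower certificate with root value $y_0$, as required.

Lemma 2(c), applied at the first visits to $s$, now gives $W_s(z)=W_{s-1}(z[s:=y^*])$. Suprema, infima and nearest fixed points are first-order definable. By induction, we can compute a formula over the reals that defines $W_N$. Quantifier elimination completes the proof. ∎

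## Appendix D. Proof of Theorem 4

### D.1 Replacing Subtrees

Fix $j$, and let $\mathcal G$ and $\mathcal H$ have the same prefix. Play their commitment games side by side. At a level of Max, a *simulator* sees the plan chosen in $\mathcal G$ and chooses the plan in $\mathcal H$. At a level of Min, he sees the plan in $\mathcal H$ and chooses the plan in $\mathcal G$.

We write $\mathcal G\preceq\mathcal H$ *at $h$* if the simulator can ensure that $\mathrm{val}_j(h)$ in $\mathcal G$ is at most $\mathrm{val}_j(h)$ in $\mathcal H$. In that case, Max carries every lower bound on $\mathrm{val}_j(h)$ that he enforces in $\mathcal G$ over to $\mathcal H$. Likewise, Min carries upper bounds from $\mathcal H$ to $\mathcal G$. When a first plan has already been fixed, we use $\preceq$ with $j-1$ in place of $j$.

**Lemma 3.** Suppose $\mathcal G$ and $\mathcal H$ have the same rounds above a frontier $F$ below $h$, and $\mathcal G\preceq\mathcal H$ at every $a\in F$. Then $\mathcal G\preceq\mathcal H$ at $h$.

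*Proof.* The simulator copies the moves above $F$, and runs the given simulations in the disjoint subtrees at $F$. After $j$ levels, Lemma 2(c) applies. ∎

In the next lemma, a bid or a constant stands for a tree with that round at $h$.

**Lemma 4.** Let $0<t<1$. The following statements and their duals hold at $h$. In (a) and (b), $i\le j$ is a level of Max.

(a) If Max enforces $\mathrm{val}_{i-1}(h)\ge t$ in $\mathcal G$, then $\Gamma_i(t)\preceq\mathcal G$.

(b) If Min enforces $\mathrm{val}_i(h)<t$ in $\mathcal G$, then $\mathcal G\preceq\Gamma_i(t)$.

(c) If Max enforces $\mathrm{val}_j(h)\ge t$ in $\mathcal G$, then $[t]\preceq\mathcal G$.

*Proof.* In (a), the simulator follows Max's strategy for $i-1$ levels. He then sees the bid $y<t$, and keeps the value in $\mathcal G$ above $y$. In (b), he follows Min's strategy, bids some $y\in(\mathrm{val}_i(h),t)$ at level $i$, and then keeps the value in $\mathcal G$ below $y$. In (c), he follows Max's strategy. ∎

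### D.2 Fixing One Plan for All Histories

An optimal plan need not remain optimal after every history, because it may spend slack that the opponent has conceded. This already happens in two-player games [4]. The sets $Z$ in the rounds $A'$ record where it happens. Write $\mathcal G'=(A'_h)_h$.

**Lemma 5.** Suppose Max owns levels 1 and $j$. Then $\mathcal G$ satisfies $P_j$ if and only if both of the following hold:

- $\mathcal G$ satisfies $P_{j-1}$;
- $\mathcal G'/\sigma'$ satisfies $P_{j-1}$ for some plan $\sigma'$.

*Proof.* Given sets $Z(h')$ for all histories $h'$, let $F_h$ be the frontier of the minimal proper extensions $h'u$ of $h$ with $u\in Z(h')$.

(⇐) Take the sets $Z$ from $\sigma'$, and fix $h$. In $\mathcal G$, replace the round at each $a\in F_h$ by $\Gamma_j(c(a))$. In the resulting tree Max enforces $\mathrm{val}_j(h)\ge c(h)$, by starting with $\sigma'$ and continuing as in $\mathcal G'/\sigma'$. Since $\mathcal G$ satisfies $P_{j-1}$, Lemma 4(a) gives $\Gamma_j(c(a))\preceq\mathcal G$ at each $a\in F_h$. By Lemma 3, Max enforces the same bound in $\mathcal G$.

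(⇒) Property $P_{j-1}$ holds because $\mathrm{val}_{j-1}\ge\mathrm{val}_j$.

Call a plan $\tau$ of $\mathcal G$ *good at $h$* if Max enforces $\mathrm{val}_{j-1}(h)\ge c(h)$ in $\mathcal G/\tau$. By $P_j$, every history has a good plan. Choose such plans $\tau_h$ from the top down, taking $\tau_{hu}=\tau_h$ whenever $\tau_h$ is good at $hu$. At $h$, let $\sigma'$ pick the move $\tau_h(h)$ and the set

$$Z(h)=\{u:\tau_h\text{ is not good at }hu\}.$$

Fix $h$. All histories above $F_h$ use the plan $\tau_h$.

Suppose $j>1$. Seen from $h$, the tree $\mathcal G'/\sigma'$ is $\mathcal G/\tau_h$ with bids placed at $F_h$. At each $a\in F_h$, Min enforces $\mathrm{val}_{j-1}(a)<c(a)$ in $\mathcal G/\tau_h$. Lemmas 4(b) and 3 give $\mathcal G/\tau_h\preceq\mathcal G'/\sigma'$ at $h$. Since $\tau_h$ is good at $h$, Max enforces the required bound in $\mathcal G'/\sigma'$.

If $j=1$, the bids are part of $\sigma'$. For every history $h'$ and $u\in Z(h')$, we take $y_u=\mathrm{val}_{\mathcal G/\tau_{h'}}(h'u)<c(u)$. The bound then follows from Lemma 2(c). ∎

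### D.3 Serving Several Trees with One Plan

**Lemma 6.** Let $\mathcal G^1,\dots,\mathcal G^M$ be 1-capped trees whose first level belongs to Max, with the same first moves at each history. Let $L^m_{h,x}$ be the operator of $\mathcal G^m$ at $h$ after the first move $x$. Call $x$ safe at $h$ if $L^m_{h,x}(c)\ge c(h)$ for all $m$. Let $\mathcal G^m_*$ allow only safe first moves, with the round $[0]$ where there are none. The following are equivalent.

(i) One plan $\sigma$ has $\mathrm{val}_{\mathcal G^m/\sigma}(h)\ge c(h)$ for all $m$ and $h$.

(ii) $\mathrm{val}_{\mathcal G^m_*}(h)\ge c(h)$ for all $m$ and $h$.

*Proof.* Assume (i). By the cap and Lemma 2(b), all values of $\mathcal G^m/\sigma$ equal $c$. Lemma 2(b) then shows that every move of $\sigma$ is safe, which gives (ii).

Assume (ii). Since $c>0$, every history has a safe move. Choose $\delta>0$ smaller than every nonzero difference $|\rho(u)-c(v)|$.

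*The plan.* Along each path, $\sigma$ makes *attempts* $\ell=1,2,\dots$, whose *indices* cycle through $1,\dots,M$. The first attempt starts at the first history of the path.

Suppose attempt $\ell$, with index $m$, starts at $b$. By (ii) and Lemma 1, there are a plan $\tau$ that uses only safe moves and a lower certificate $\varphi$ for $\mathcal G^m/\tau$ at $b$ with

$$\varphi(b)>c(b)-\delta/\ell .$$

The attempt *covers* $b$ and its extensions for as long as $\varphi\ge c-\delta$, and there $\sigma$ follows $\tau$. At the first history with $\varphi<c-\delta$, the attempt *fails* and the next one starts. This defines a plan $\sigma$ all of whose moves are safe.

On a path $\pi$ with finitely many attempts, the last certificate gives $f(\pi)\ge\liminf\varphi\ge\liminf c-\delta$. By the choice of $\delta$,

$$f(\pi)\ge\liminf c.\tag{3}$$

*Its value.* Fix $m$, a history $h_0$ and $0<\eta<\delta/2$. Call attempt $\ell$ *useful* if it starts strictly after $h_0$, has index $m$, and satisfies $\delta/\ell\le\eta$. For an extension $h$ of $h_0$, let $e(h)$ count the useful attempts that have failed up to and including $h$. Define

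$$\Phi(h)=\begin{cases}\varphi(h)-e(h)\eta&\text{if a useful attempt with certificate }\varphi\text{ covers }h,\\ c(h)-(e(h)+1)\eta&\text{otherwise.}\end{cases}$$

Wherever an attempt starts, $\Phi\ge c-(e+1)\eta$. We show that $\Phi$ is a lower certificate for $\mathcal G^m/\sigma$. It is bounded above by 1. For (C1), fix $h$ and write $e=e(h)$.

- Suppose no useful attempt covers $h$. Then $e(hu)=e$ and $\Phi(hu)\ge c(u)-(e+1)\eta$ for every $u$. Since $\sigma(h)$ is safe, (2) gives (C1).
- Suppose a useful attempt with certificate $\varphi$ covers $h$. If it also covers $hu$, then $\Phi(hu)=\varphi(hu)-e\eta$. If it fails at $hu$, then
$$\Phi(hu)\ge c(u)-(e+2)\eta>c(u)-\delta-e\eta>\varphi(hu)-e\eta .$$
So (C1) for $\Phi$ follows from (C1) for $\varphi$ and (2).

For (C2), a path with infinitely many attempts has infinitely many useful ones, so $\Phi\to-\infty$ along it. On any other path, use (C2) for $\varphi$ if the last attempt is useful, and (3) if it is not.

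By Lemma 1, $\mathrm{val}_{\mathcal G^m/\sigma}(h_0)\ge\Phi(h_0)=c(h_0)-\eta$. The plan $\sigma$ does not depend on $m$, $h_0$ or $\eta$, so (i) follows. ∎

### D.4 The Induction

If $A$ is a $j$-capped round at $v$ and $j>0$, then $A$, $A/x$ and $A'/x$ are $(j-1)$-capped. By induction, every round in $\mathcal D_j(A)$ has its operator bounded by $c(v)$.

We prove Theorem 4 by induction on $j$, for all prefixes at once, following the four cases of the definition.

1. For $j=0$, the statement is the definition of $P_0$.
2. If Min owns level $j$, then $\mathrm{val}_{j-1}$ is the infimum of $\mathrm{val}_j$ over his plans. So $P_j$ is equivalent to $P_{j-1}$.
3. If Min owns level 1, then $\mathcal G$ satisfies $P_j$ exactly when every $\mathcal G/\sigma$ satisfies $P_{j-1}$. Apply the induction hypothesis. The value of the $m$-th tree in $\mathcal D_j(\mathcal G)$ is the infimum over $\sigma$ of the value of the $m$-th tree in $\mathcal D_{j-1}(\mathcal G/\sigma)$, which gives the claim.
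4. If Max owns levels 1 and $j$, apply Lemma 5. By the induction hypothesis, its first condition is the value condition for $\mathcal D_{j-1}(\mathcal G)$. Its second condition says that, for one plan $\sigma'$, all trees in $\mathcal D_{j-1}(\mathcal G'/\sigma')$ have value at least $c$ everywhere. By Lemma 6, this is the value condition for the remaining entries of $\mathcal D_j(\mathcal G)$. ∎

## Appendix E. Proof of Theorem 5

Theorem 4 needs a capped tree. We first show that capping loses nothing when both players enforce their bounds.

### E.1 Adding the Cap

In a $j$-capped tree, call $h$ *lost* if Min enforces $\mathrm{val}_j(h)<c(h)$. After a first plan has been fixed, the term refers to the remaining $j-1$ levels.

**Lemma 7.** In a $j$-capped tree $\mathcal C$, Min has one strategy that ensures $\mathrm{val}_j(h)<c(h)$ at all lost histories $h$ simultaneously.

*Proof.* We use induction on $j$. The case $j=0$ is trivial. If Max owns level 1, lost histories stay lost after each of his plans, and the induction hypothesis applies. If Min owns level 1, it suffices to find a plan $\sigma$ with the same property.

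For each lost $h$, choose a plan $\tau_h$ such that $h$ is lost in $\mathcal C/\tau_h$. Do this from the top down, keeping the plan of a lost parent whenever it works. Put $\sigma(h)=\tau_h(h)$ at lost histories, and choose arbitrary moves elsewhere.

Fix a lost $h$, and let $F$ consist of its minimal extensions that are not lost in $\mathcal C/\tau_h$. Above $F$, the plans $\sigma$ and $\tau_h$ agree. At $a\in F$, Max enforces $\mathrm{val}_{j-1}(a)\ge c(a)$ in $\mathcal C/\tau_h$, while the cap gives $\mathrm{val}_{j-1}(a)\le c(a)$ in $\mathcal C/\sigma$. So $\mathcal C/\sigma\preceq\mathcal C/\tau_h$ at every $a\in F$, and by Lemma 3 also at $h$. Hence $h$ is lost in $\mathcal C/\sigma$. ∎

**Lemma 8.** Suppose that at every history $h$ of $\mathcal G$, Max enforces $\mathrm{val}_j(h)\ge c(h)$ and Min enforces $\mathrm{val}_j(h)\le c(h)$. Then $\mathcal G^{\mathrm{cap}}$ satisfies $P_j$.

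*Proof.* For a set $R$ of histories, let $\mathcal G|R$ have the rounds of $\mathcal G$ on $R$, and the constants $[c(h)]$ elsewhere. Put $\mathcal C_R=(\mathcal G|R)^{\mathrm{cap}}$. Suppose that $\mathcal G^{\mathrm{cap}}$ violates $P_j$.

*Step 1: we restrict to a region whose infinite paths are bad for Max.* By Theorem 4, some derived tree has value below $c(h_0)$ at some $h_0$. Take a nearly optimal strong upper certificate for it, and add a small $\gamma>0$. This gives an upper certificate $\psi$ with $\psi(h_0)<c(h_0)$ and $\liminf\psi\ge f(\pi)+\gamma$ on all paths.

Let $R$ contain the extensions $h$ of $h_0$ such that $\psi<c$ at all histories from $h_0$ to $h$. Then

$$f(\pi)<\liminf c\quad\text{for every path }\pi\text{ that eventually stays in }R.\tag{4}$$

The corresponding derived tree of $\mathcal C_R$ has the same rounds on $R$, and operators bounded by $c$ elsewhere. Consider the function that equals $\psi$ on $R$, equals $c$ at the first histories outside $R$, and equals 1 below those. It is an upper certificate for this derived tree, with root value below $c(h_0)$. By Theorem 4, $\mathcal C_R$ violates $P_j$.

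*Step 2: we restrict to lost histories.* Let $h_1$ be lost in $\mathcal C_R$. Let $R'$ contain the extensions $h$ of $h_1$ such that all histories from $h_1$ to $h$ are lost in $\mathcal C_R$. Histories outside $R$ are not lost, so $R'\subseteq R$.

At each first history $a$ outside $R'$, Lemma 4(c) gives $[c(a)]\preceq\mathcal C_R$. By Lemma 3, $\mathcal C_{R'}\preceq\mathcal C_R$ at every $h\in R'$. So all of $R'$ is lost in $\mathcal C_{R'}$.

*Step 3: we remove the cap.* The trees $\mathcal C_{R'}$ and $\mathcal G|R'$ have the same first $j$ levels. Let Min follow the strategy of Lemma 7, and fix any resulting $j$ plans. Let $L_h$ be the remaining operators of $\mathcal G|R'$. Let $w$ be the remaining value in $\mathcal C_{R'}$, whose operators are $\min(c(h),L_h)$. For $h\in R'$ we have $w(h)<c(h)$, so Lemma 2(b) gives

$$w(h)=L_h(w(h\cdot)).\tag{5}$$

Let $\varphi$ be any strong lower certificate at $h_1$ for the operators $L_h$. We claim that $\varphi\le c$ everywhere. Outside $R'$, this follows from (C1), since $L_h$ is the constant $c(h)$. On a path that stays in $R'$, (4) gives $\limsup\varphi<\liminf c$.

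So no path contains infinitely many histories with $\varphi>c$. If there is such a history at all, there is therefore one, $h\in R'$, with no other strictly below it. On each subtree at a successor $hu$, the function $\varphi$ is then a lower certificate for the capped operators. Thus $\varphi(hu)\le w(hu)$. By (5),

$$\varphi(h)\le L_h(\varphi(h\cdot))\le L_h(w(h\cdot))=w(h)<c(h),$$

a contradiction. This proves the claim.

Hence $\varphi$ is a lower certificate for the capped operators, and $\varphi(h_1)\le w(h_1)$. By Lemma 1(b), the remaining value of $\mathcal G|R'$ at $h_1$ is at most $w(h_1)<c(h_1)$. So Min enforces $\mathrm{val}_j(h_1)<c(h_1)$ in $\mathcal G|R'$.

*Step 4: we restore the original tree.* At each first history $a$ outside $R'$, Min enforces $\mathrm{val}_j(a)\le c(a)$ in $\mathcal G$. The dual of Lemma 4(c) and Lemma 3 give $\mathcal G\preceq\mathcal G|R'$ at $h_1$. So Min enforces $\mathrm{val}_j(h_1)<c(h_1)$ in $\mathcal G$, contrary to the hypothesis. ∎

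### E.2 Correctness

Let $B_j$ be the set of states of rank greater than $j$. Assume that iteration $j$ starts with $B=B_{j-1}$ and with the correct ranks outside $B$. Duality preserves ranks, so we may assume that Max owns level $j$.

Consider a state $u\notin Y$ and the bid that replaces it in $G_Y$.

- Suppose $u$ has rank $i\le j$. Then the bid is $\Gamma_i(c(u))$. The state is $(i-1)$-balanced, and the opponent of the owner of level $i$ enforces a strict inequality. By Lemma 4(a) and (b), or their duals, both $\Gamma_i(c(u))\preceq G$ and $G\preceq\Gamma_i(c(u))$ hold at $u$.
- Suppose $u$ has rank greater than $j$. Then the bid is $\Gamma_j(c(u))$, and Lemma 4(a) gives $\Gamma_j(c(u))\preceq G$ at $u$.

Apply Lemma 3 at the first histories that leave $Y$. It gives $G_Y\preceq G$ at every $v\in Y$. If $Y=B_j$, only the first case occurs, so also $G\preceq G_Y$.

*Every accepted set is contained in $B_j$.* If $Y$ is accepted, $G_Y^{\mathrm{cap}}$ satisfies $P_j$ by Theorem 4. Removing the cap can only increase values, by Lemma 2(a). So for $v\in Y$, Max enforces $\mathrm{val}_j(v)\ge c(v)$ in $G_Y$, and hence in $G$. Min enforces the opposite bound because $v\in B_{j-1}$ and $\mathrm{val}_j\le\mathrm{val}_{j-1}$. Thus $v\in B_j$.

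*The set $Y=B_j$ is accepted.* By the two simulations, both players enforce their bounds in $G_Y$ at every history ending in $Y$. At all other histories $h$, the round is the constant $[c(h)]$. By Lemma 8, $G_Y^{\mathrm{cap}}$ satisfies $P_j$. By Theorem 4, $Y$ is accepted.

Therefore $B'=B_j$, and all ranks are correct.

### E.3 Effectiveness

By Theorem 3, $c$ is a computable algebraic vector. Bids add real coordinates with semialgebraic constraints. The choices of $Z$ and of the cap can be coded by coordinates in $\{0,1\}$. Operators are iterated suprema and infima, so safety is first-order definable, uniformly in the moves of earlier levels.

Hence every derived arena is semialgebraic, and a defining formula for it can be computed. The algorithm examines finitely many such arenas. Theorem 3 computes their values, which can then be compared exactly with $c$. ∎
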